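\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\SMP}{\textsf{SMP}}
\newcommand{\adap}{\mathsf{adap}}
\newcommand{\alg}{\mathsf{alg}}
\DeclareMathOperator{\spn}{span}

\title{The Adaptivity Gap for Stochastic Probing\\ with $k$ Matroids is $\Theta(k)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose we want a heavy matching in a $k$-partite hypergraph whose edges have independent random weights. A weight is revealed only when its edge is probed, and only certain sequences of probes are allowed. How much do we lose by fixing all probes in advance? The worst-case loss is called the \emph{adaptivity gap}.

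For weighted rank functions of an intersection of $k$ matroids and prefix-closed probing constraints, Bradac, Singla, and Zuzic placed this gap between $\Omega(\sqrt k)$ and $O(k\log k)$. We improve both bounds and show that the gap is $\Theta(k)$. Our main technical result is an $\Omega(k)$ lower bound, which holds already for unweighted partition matroids and Bernoulli elements. Our upper bound is $k+1$. It allows multi-value distributions and $k$-matchoids, so the gap for weighted matching in general graphs is at most $3$. We also lower the upper bound for unweighted $k$-extendible systems from $2k$ to $k+1$, which is within an additive $1$ of the known lower bound.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose we must form disjoint teams, each with one person in each of $k$ roles. The quality of a candidate team is random, and we learn it only by running a trial. Time and money restrict the sequences of trials that we can run. After the trials we choose disjoint tested teams of maximum total quality.

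This is an instance of \emph{stochastic probing}~\cite{GN13,GNS16,GNS17,BSZ19}. Its objective is the weighted rank function of an intersection of $k$ partition matroids, one for each role. An optimal strategy is \emph{adaptive}: it uses earlier outcomes to choose the next trial, and its decision tree may be exponentially large. A \emph{non-adaptive} strategy is just a list of trials. The \emph{adaptivity gap} is the largest possible ratio between the best values of the two kinds of strategy.

Gupta, Nagarajan, and Singla~\cite{GNS16} bounded this gap for $k$ matroids, under arbitrary prefix-closed probing constraints, by a polynomial in $k$ times the logarithm of the number of elements. Bradac, Singla, and Zuzic~\cite{BSZ19} removed the dependence on the number of elements. For the larger class of $k$-extendible systems they proved upper bounds of $O(k\log k)$ with weights and $2k$ without weights, and a lower bound of $k$. However, they need $k^2$ matroids to express their hard example, so their lower bound for $k$ matroids is only $\Omega(\sqrt k)$. We know of no better published bounds. This leads to the following question.
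\begin{quote}
\emph{How does the adaptivity gap for an intersection of $k$ matroids grow with $k$?}
\end{quote}
We show that it grows linearly.

\subsection{Overview of Results}

We use the \emph{stochastic multi-value probing} (\SMP) model of~\cite{BSZ19}, which is recalled in \S\ref{sec:model}. Probing constraints are prefix-closed throughout.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that, for every $k\ge1$, the adaptivity gap for \SMP{} with a weighted rank function of an intersection of $k$ matroids is at least $ck$ and at most $k+1$.

The upper bound holds for all $k$-matchoids. The lower bound holds for unweighted partition matroids with unit capacities, identically distributed Bernoulli elements, and downward-closed probing constraints.
\end{theorem}

For $k=1$ the upper bound is exact, since the example with gap $2$ in~\cite{BSZ19} is a weighted partition matroid. Matchings in a general graph form a $2$-matchoid. Hence the gap in the weighted kidney-exchange application of~\cite{BSZ19} is at most $3$, whereas their bound $32k\log_2k$ gives $64$.

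The proof of the upper bound yields two further results.

\begin{theorem}\label{thm:more}
The adaptivity gap for \SMP{} is at most
\begin{enumerate}[label=(\alph*),noitemsep]
\item $k+1$ if $f$ is the unweighted rank function of a $k$-extendible system;
\item $k+2\sqrt k+2$ if $f(A)=\max\{h(B): B\subseteq A,\ B\in\calF\}$, where $\calF$ is a $k$-matchoid and $h$ is monotone submodular with $h(\emptyset)=0$.
\end{enumerate}
\end{theorem}

With the lower bound of~\cite{BSZ19}, part (a) narrows the interval $[k,2k]$ to $[k,k+1]$. Part (b) is optimal up to a constant factor by Theorem~\ref{thm:main}. Our constant $c$ is very small and we have not tried to optimize it. We make no new claim about general \emph{weighted} $k$-extendible systems.

\subsection{Techniques and Challenges}\label{sec:techniques}

\noindent\textbf{Upper Bounds:}
We analyze the random walk strategy of~\cite{GNS16}. As in~\cite{BSZ19}, we use that the virtual and true outcomes at a node have the same distribution. The greedy procedure of~\cite{BSZ19} processes both outcomes, which costs a factor $2$. We process only the true outcomes, and the cost becomes an additive $1$.

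To handle weights we use the local-ratio prices of Garg, Jordan, and Svensson~\cite{GJS21}, which extend those of Paz and Schwartzman~\cite{PS17} from matchings to matroids. We need a feasible set whose weight is at least the total gain over these prices. For two matroids, \cite{GJS21} obtain it from matroid kernels, and they show that this approach fails for three. We use a backward induction instead, which tracks the overlap between the span of the solution and the spans that define the prices. The passage to submodular objectives follows Levin and Wajc~\cite{LW21} and~\cite{GJS21}.

\medskip
\noindent\textbf{Lower Bound:}
We start from the tree example of~\cite{GNS17,BSZ19}. Elements are words of length at most $m$, and a strategy may probe all children of the nodes on one path. Words on the path should be compatible with each other, while a word that leaves the path should clash with everything further down. A partition matroid gives each word one label, and equal labels clash. The challenge is to use only $O(m)$ labels per word, that is, $O(1)$ per pair of depths. Letters have $\Theta(\log m)$ bits, so comparing them bit by bit gives a gap of only $\Omega(k/\log k)$.

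We save the logarithm by reusing each label, which we call a \emph{token}, at many depths. Take letters in $\F_2^J$ and a chain of subspaces $\{0\}=W_0\subset\dots\subset W_n=\F_2^J$. If the path uses the letter $\omega$, the wrong letters split into $n$ layers $\omega+(W_i\setminus W_{i-1})$. A token visits $n$ depths and covers the $i$-th layer at its $i$-th visit. Thus every depth needs $n$ tokens, but every token serves $n$ depths.

The difficulty is that a token must be placed before $\omega$ is known, and it is lost if it lands on $\omega$. We place it on a sparse set that, for most $\omega$, contains a whole layer around $\omega$ for \emph{some} choice of the next subspace. Each token therefore discovers its chain as it goes. At the end we collect tokens with equal chains and complementary visiting times. This last step needs both the number of chains and $n^n$ to be $2^{O(J)}$. We achieve both with chains of length $n=O(J/\log J)$.

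\subsection{Further Related Work}

Gupta and Nagarajan~\cite{GN13} studied probing constraints that are themselves matroid intersections. For XOS and subadditive objectives, Li, Liu, and Zhang~\cite{LLZ25} proved upper bounds polylogarithmic in the number of elements, and Rubinstein and Singla~\cite{RS26} gave a nearly matching lower bound for XOS objectives.

Expressing a hard instance with few partition matroids is also the obstacle in lower bounds for prophet inequalities. There the $\Omega(\sqrt k)$ bound of~\cite{KW12} was improved in~\cite{SVW23}, and then to $\Omega(k/\log k)$ by Fotakis, Platanos, and Tolias~\cite{FPT26}. Those results compare online with offline selection, and we do not use them.

Some of our ingredients are variants of familiar ones. The bit-by-bit comparison is a standard set-pair construction in the sense of Bollob\'as~\cite{Bol65}. Our sparse sets are approximate finite-field Nikodym sets. Product sets and unions of random copies are used for the related Kakeya problem in~\cite{KLSS11}. Our covering lemma is a random greedy argument in the spirit of R\"odl~\cite{Rod85}.

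\section{Stochastic Multi-Value Probing Model}\label{sec:model}

\subsection{Elements, Types, and Objectives}

Each element $e$ of a finite universe $V$ independently takes a random \emph{type} $X_e$ from a finite set $T_e$, with a known distribution. The sets $T_e$ are disjoint and their union is $T$. Given a monotone function $f:2^T\to\mathbb R_{\ge0}$, probing $S\subseteq V$ earns $f(\{X_e:e\in S\})$.

Let $\calF\subseteq2^T$ be nonempty and downward-closed, and let $w:T\to\mathbb R_{\ge0}$. The \emph{weighted rank function} is $f(A)=\max\{w(B):B\subseteq A,\ B\in\calF\}$. It is \emph{unweighted} if $w\equiv1$. In the \emph{Bernoulli} case each element is active or inactive, and inactive types lie in no member of $\calF$. We then identify an element with its active type. We write $A+a$ for $A\cup\{a\}$. The family $\calF$ is
\begin{itemize}[noitemsep]
\item a \emph{$k$-matchoid} if there are matroids $\calM_i$ on ground sets $T^i\subseteq T$, with each type in at most $k$ ground sets, such that $A\in\calF$ exactly when every $A\cap T^i$ is independent in $\calM_i$. An intersection of $k$ matroids is a special case.
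\item \emph{$k$-extendible} if, whenever $A\subseteq B\in\calF$ and $A+a\in\calF$, some $Z\subseteq B\setminus A$ with $|Z|\le k$ satisfies $(B\setminus Z)+a\in\calF$.
\end{itemize}

\begin{fact}[{\cite{Mes06}; see also \cite[\S4.1]{BSZ19}}]\label{fact:greedy}
In a $k$-extendible system, if $Y$ is an inclusion-maximal independent subset of $B$, then every independent subset of $B$ has size at most $k|Y|$.
\end{fact}

\subsection{Strategies and Adaptivity Gaps}

The probing constraint is a family $\mathcal C$ of sequences of distinct elements that is closed under taking prefixes. An \emph{adaptive strategy} is a decision tree $\T$. Its internal nodes probe elements, its arcs correspond to types, and its root-leaf paths lie in $\mathcal C$. A \emph{non-adaptive strategy} is one sequence in $\mathcal C$. By averaging, randomization helps neither kind of strategy. The \emph{adaptivity gap} of a class of instances is the supremum of the ratio of the best adaptive to the best non-adaptive expected value.

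\begin{defn}[Random walk strategy~\cite{GNS16,BSZ19}]\label{def:walk}
Let $X,X'$ be independent copies of the type vector. Follow $\T$ using the \emph{virtual} types $X$, and let $e_1,\dots,e_m$ be the resulting path, whose length is random. Probe these elements, whose \emph{true} types are given by $X'$. With $x_t=X_{e_t}$ and $x'_t=X'_{e_t}$, the values of $\T$ and of this non-adaptive strategy are
\[
\adap(\T,f)=\E f(\{x_1,\dots,x_m\}),\qquad \alg(\T,f)=\E f(\{x'_1,\dots,x'_m\}).
\]
\end{defn}

\begin{lemma}\label{lem:swap}
If each function $g_t:T\to\mathbb R_{\ge0}$ is determined by $x'_1,\dots,x'_{t-1}$, then
$\E\sum_{t\le m}g_t(x_t)=\E\sum_{t\le m}g_t(x'_t)$.
\end{lemma}
\begin{proof}
Fix a node that makes the $t$-th probe, say of $e$. Whether the walk reaches this node, and the function $g_t$ if it does, depend only on the virtual and true types of the elements above it. Both $X_e$ and $X'_e$ are independent of those types, and they have the same distribution. So the node contributes equally to the two sides.
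\end{proof}

\section{Upper Bounds on the Adaptivity Gap}\label{sec:upper}

We prove Theorem~\ref{thm:more}(a) in \S\ref{sec:unweighted}, the upper bound of Theorem~\ref{thm:main} in \S\ref{sec:weighted}, and Theorem~\ref{thm:more}(b) in \S\ref{sec:submod}. Fix a decision tree $\T$ and use the notation of Definition~\ref{def:walk}. Let $O\in\calF$ be a subset of $\{x_1,\dots,x_m\}$ that attains $f(\{x_1,\dots,x_m\})$.

\subsection{Upper Bound of $k+1$ for an Unweighted $k$-Extendible System}\label{sec:unweighted}

\begin{proof}[Proof of Theorem~\ref{thm:more}(a)]
Start with $Y_0=\emptyset$. Let $g_t(a)$ be the indicator of $Y_{t-1}+a\in\calF$. Set $Y_t=Y_{t-1}+x'_t$ if $g_t(x'_t)=1$, and $Y_t=Y_{t-1}$ otherwise. Put $Y=Y_m$ and $O'=\{x_t\in O:g_t(x_t)=0\}$.

By downward closure, $Y+o\notin\calF$ for every $o\in O'$. So $Y$ is a maximal independent subset of $Y\cup O'$, and Fact~\ref{fact:greedy} gives $|O'|\le k|Y|$. Hence $|O|\le k|Y|+\sum_tg_t(x_t)$. Since $\sum_tg_t(x'_t)=|Y|$, Lemma~\ref{lem:swap} yields
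\[
\adap(\T,f)\le(k+1)\,\E|Y|\le(k+1)\,\alg(\T,f).\qedhere
\]
\end{proof}

\subsection{Upper Bound of $k+1$ for a Weighted $k$-Matchoid}\label{sec:weighted}

Extend each $\calM_i$ to $T$ by making the types outside $T^i$ coloops. Let $r_i$ and $\spn_i$ be its rank and span, and put $I(a)=\{i:a\in T^i\}$.

The following procedure is that of~\cite{GJS21}. It has a parameter $\beta\ge0$, and at time $t$ it uses weights $w_t:T\to\mathbb R_{\ge0}$ determined by $x'_1,\dots,x'_{t-1}$. It scans the true types and gives each $x'_t$ a \emph{height} $u_i(x'_t)\ge0$ in each matroid. For $\tau>0$ and $A\subseteq T$, define
\[
F_i^t(\tau)=\{x'_s:s\le t,\ u_i(x'_s)\ge\tau\},\qquad
\theta_i^t(a\mid A)=\int_0^\infty\mathbf 1\big[a\in\spn_i(F_i^t(\tau)\cup A)\big]\,d\tau .
\]
The integrand is non-increasing in $\tau$, and the integral may be infinite. The \emph{price} and \emph{gain} of a type $a$ at time $t$ are
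\[
p_t(a)=\sum_{i\in I(a)}\theta_i^{t-1}(a\mid\emptyset),\qquad
g_t(a)=\begin{cases}w_t(a)-p_t(a)&\text{if }w_t(a)>(1+\beta)p_t(a),\\0&\text{otherwise.}\end{cases}
\]
If $g_t(x'_t)>0$, we \emph{keep} $x'_t$ and set $u_i(x'_t)=\theta_i^{t-1}(x'_t\mid\emptyset)+g_t(x'_t)$ for $i\in I(x'_t)$. All other heights are $0$. Let $\Gamma=\sum_tg_t(x'_t)$, and for a set $A$ of kept types let $\bar w(A)=\sum_{x'_t\in A}w_t(x'_t)$.

\begin{lemma}\label{lem:prices}
We have $\sum_{x_t\in O}p_t(x_t)\le k\Gamma$.
\end{lemma}

\begin{lemma}\label{lem:extract}
Some set $A\in\calF$ of kept types has $\bar w(A)\ge\Gamma$.
\end{lemma}

We first deduce the upper bound from these two lemmas.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Every type satisfies $w_t(a)\le(1+\beta)p_t(a)+g_t(a)$. So Lemmas~\ref{lem:prices} and~\ref{lem:swap} give
\begin{equation}\label{eq:master}
\E\sum_{x_t\in O}w_t(x_t)\le\big((1+\beta)k+1\big)\,\E\Gamma .
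\end{equation}
Take $\beta=0$ and $w_t=w$. The left side is then $\adap(\T,f)$, and $\E\Gamma\le\alg(\T,f)$ by Lemma~\ref{lem:extract}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prices}]
Keeping $x'_t\in T^i$ raises the rank of $F_i^{t-1}(\tau)$ by one for $\tau$ between $\theta_i^{t-1}(x'_t\mid\emptyset)$ and $u_i(x'_t)$, and leaves it unchanged elsewhere. This interval has length $g_t(x'_t)$. The sets $F_i^t(\tau)$ grow with $t$ and $O$ is independent, so
\[
\sum_{x_t\in O\cap T^i}\theta_i^{t-1}(x_t\mid\emptyset)
\le\int_0^\infty|O\cap\spn_i(F_i^m(\tau))|\,d\tau
\le\int_0^\infty r_i(F_i^m(\tau))\,d\tau
=\sum_{x'_t\in T^i}g_t(x'_t).
\]
Now sum over $i$. Each gain is counted at most $k$ times.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:extract}]
Define the \emph{overlap}
\[
c_i^t(A)=\int_0^\infty\Big(r_i(F_i^t(\tau))+r_i(A)-r_i(F_i^t(\tau)\cup A)\Big)\,d\tau .
\]
It is finite because $F_i^t(\tau)$ is empty for large $\tau$. For $t=m,m-1,\dots,0$ we construct a set $A_t\in\calF$ of kept types with indices greater than $t$ such that
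\begin{equation}\label{eq:invariant}
\bar w(A_t)-\sum_ic_i^t(A_t)\ \ge\ \sum_{s>t}g_s(x'_s).
\end{equation}
We start with $A_m=\emptyset$. Since $c_i^0\equiv0$, the set $A_0$ proves the lemma.

Suppose $A=A_t$ is given, and write $a=x'_t$ and $g=g_t(a)$. If $a$ was not kept, take $A_{t-1}=A$. Otherwise, for $i\in I(a)$ put
\[
\theta_i=\theta_i^{t-1}(a\mid\emptyset)<\infty,\qquad
\delta_i=\theta_i^{t-1}(a\mid A)-\theta_i\in[0,\infty].
\]
From time $t-1$ to time $t$, the first rank in the overlap rises by one for $\tau$ between $\theta_i$ and $\theta_i+g$. The last rank rises by one on the part of this interval above $\theta_i+\delta_i$. Therefore
\begin{equation}\label{eq:overlap}
c_i^t(A)-c_i^{t-1}(A)=\min\{g,\delta_i\}\qquad(i\in I(a)).
\end{equation}
For $i\notin I(a)$, the type $a$ is a coloop of height $0$, so $c_i^t(A)=c_i^{t-1}(A)=c_i^{t-1}(A+a)$.

If some $\delta_i\ge g$, take $A_{t-1}=A$. By~\eqref{eq:overlap}, the left side of~\eqref{eq:invariant} grows by at least $g$, as required.

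Otherwise $\delta_i<g$ for all $i\in I(a)$. In particular each $\delta_i$ is finite, so $a\notin\spn_i(A)$. Thus $A_{t-1}=A+a$ lies in $\calF$. For $i\in I(a)$, adding $a$ raises $r_i(A)$ by one, and it raises $r_i(F_i^{t-1}(\tau)\cup A)$ by one except on an interval of length $\theta_i+\delta_i$. With~\eqref{eq:overlap}, this gives
\[
c_i^{t-1}(A+a)=c_i^{t-1}(A)+\theta_i+\delta_i=c_i^t(A)+\theta_i .
\]
So the left side of~\eqref{eq:invariant} grows by $w_t(a)-\sum_{i\in I(a)}\theta_i=g$.
\end{proof}

\subsection{Upper Bound of $k+2\sqrt k+2$ for a Submodular Function over a $k$-Matchoid}\label{sec:submod}

\begin{proof}[Proof of Theorem~\ref{thm:more}(b)]
Let $Y_t$ be the set of types kept up to time $t$. Run the procedure with $w_t(a)=h(Y_{t-1}+a)-h(Y_{t-1})$ and $\beta=1/\sqrt k$. Submodularity gives $h(A)\ge\bar w(A)$ for all $A\subseteq Y_m$, so $\E\Gamma\le\alg(\T,f)$ by Lemma~\ref{lem:extract}.

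A kept type has $g_t(x'_t)\ge\frac{\beta}{1+\beta}w_t(x'_t)$, and hence $h(Y_m)=\bar w(Y_m)\le(1+1/\beta)\Gamma$. By monotonicity and submodularity, $h(O)\le h(Y_m)+\sum_{x_t\in O}w_t(x_t)$. Now~\eqref{eq:master} gives
\[
\adap(\T,f)\le\big(2+1/\beta+(1+\beta)k\big)\,\E\Gamma\le(k+2\sqrt k+2)\,\alg(\T,f).\qedhere
\]
\end{proof}

\section{Lower Bound of $\Omega(k)$ for an Intersection of $k$ Matroids}\label{sec:lower}

A \emph{label vector} has, in each coordinate, either a label or a blank. Two vectors \emph{clash} if they have the same label in some coordinate. Blanks never cause a clash. If every element has a label vector of length at most $k$, then the clash-free sets form an intersection of $k$ partition matroids with unit capacities. Indeed, pad the vectors with blanks to length $k$. In each coordinate, take one part for each label and a singleton part for each element with a blank.

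For a word $\omega$, let $\omega_{\le s}$ and $\omega_{<s}$ be its prefixes of lengths $s$ and $s-1$. The following lemma is the core of the lower bound.

\begin{lemma}\label{lem:gadget}
There is an absolute integer constant $C$ with the following property. Let $J$ be sufficiently large and let $\Omega=\F_2^J$. There are an integer $1\le M\le2^{CJ}$ and label vectors $\sigma(u)$ of length $CM$, one for each word $u$ over $\Omega$ with $1\le|u|\le M$, such that all but a $2^{-J^2}$ fraction of the words $\omega\in\Omega^M$ are \emph{good}. Here $\omega$ is good if there are label vectors $\rho_1(\omega),\dots,\rho_M(\omega)$ of length $CM$ such that
\begin{enumerate}[label=(\alph*),noitemsep]
\item no two of the $2M$ vectors $\sigma(\omega_{\le1}),\dots,\sigma(\omega_{\le M}),\rho_1(\omega),\dots,\rho_M(\omega)$ clash;
\item $\sigma(\omega_{<s}x)$ clashes with $\rho_t(\omega)$ for all $s,t\in[M]$ and all $x\in\Omega\setminus\{\omega_s\}$.
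\end{enumerate}
\end{lemma}

In \S\ref{sec:example} we derive the lower bound from this lemma. We prove the lemma in \S\ref{sec:nikodym}--\S\ref{sec:collect}.

\subsection{The Hard Instance}\label{sec:example}

The gap is always at least $1$, so we may assume that $k$ is large. Let $J$ be the largest integer with $2^{(C+1)J}\le k$. Take $M$, $\sigma$, and a fixed choice of the vectors $\rho_t(\omega)$ from Lemma~\ref{lem:gadget}. Set
\[
R=C+2,\qquad \Sigma=\Omega^R,\qquad B=\Big\lfloor\frac{k}{5CRM}\Big\rfloor,\qquad m=BM .
\]
For large $k$ we have $B\ge\lfloor2^J/(5CR)\rfloor\ge J$ and $k<2^{(C+1)(J+1)}\le2^{RJ}$. Consequently
\begin{equation}\label{eq:sizes}
\frac k{10CR}\le m\le\frac k{5CR}\qquad\text{and}\qquad|\Sigma|=2^{RJ}\ge k\ge m .
\end{equation}

\paragraph{Example:}
Divide the positions $1,\dots,m$ into $B$ consecutive \emph{blocks} of length $M$. The letters of a word over $\Sigma$ in one block form $R$ words over $\Omega$, one for each component. We call these the \emph{tracks} of the block. A word that ends in block $\gamma$ is \emph{valid} if all tracks of its blocks $1,\dots,\gamma-1$ are good.

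The universe $V$ consists of the valid words of lengths $1,\dots,m$. Each is active independently with probability $1/m$. For $y\in\Sigma^m$ let
\[
S(y)=\{y_{<i}x: i\in[m],\ x\in\Sigma\}\cap V .
\]
A sequence may be probed if all its elements lie in a single set $S(y)$. This constraint is downward-closed.

The objective is the largest size of a clash-free set of active probed words. A valid word $u$ that ends at position $s$ of block $\gamma$ has the following labels. Entries that are not specified are blank.
\begin{itemize}
\item \emph{Depth coordinate.} The label is $|u|$.
\item \emph{Near coordinates}, indexed by $(z,j)\in[2M]\times[RJ]$. Put $t=z-s$, and let $u[s',j]$ be the $j$-th bit of the letter of $u$ at position $s'$ of block $\gamma$. If $s<t\le M$, the label is $(\gamma,s,t,u[s,j])$. If $1\le t<s$, the label is $(\gamma,t,s,1-u[t,j])$.
\item \emph{Far coordinates}, in groups of $CM$ indexed by $(z,r)\in[2B]\times[R]$. Put $\gamma'=z-\gamma$. If $\gamma<\gamma'\le B$, the group holds $\sigma(v)$, where $v\in\Omega^s$ is track $r$ of $u$ in block $\gamma$. If $1\le\gamma'<\gamma$, it holds $\rho_s(\omega)$, where $\omega$ is track $r$ of $u$ in block $\gamma'$. In both cases every label is tagged with the set $\{\gamma,\gamma'\}$.
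\end{itemize}
Since $J\le B$, the number of coordinates is $1+2MRJ+2BRCM\le5CRm\le k$.

\begin{claim}\label{claim:clash}
Let $y\in\Sigma^m$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item If all tracks of $y$ are good, then its $m$ nonempty prefixes are valid and clash-free.
\item Any two distinct words of $S(y)$ that are not prefixes of $y$ clash.
\end{enumerate}
\end{claim}
\begin{proof}
(i) Validity is immediate. Two distinct prefixes have different depth labels. If their labels in a near coordinate agree in the first three entries, then the fourth entries are complementary bits. If they have the same tag in a far group, then they hold two different members of the list in Lemma~\ref{lem:gadget}(a), for one track $\omega$ of $y$. So they do not clash.

(ii) Let the words be $u=y_{<i}x$ and $v$, where $x\ne y_i$ and $|v|\ge i$. If $|v|=i$, they clash in the depth coordinate. Otherwise $v$ extends $y_{\le i}$. Say that $u$ ends at position $s$ of block $\gamma$, and $v$ ends at position $t$ of block $\gamma'$.

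If $\gamma'=\gamma$, choose a bit $j$ in which $x$ and $y_i$ differ. The words clash in the near coordinate $(s+t,j)$. If $\gamma'>\gamma$, choose a component $r$ in which $x$ and $y_i$ differ. Track $r$ of $v$ in block $\gamma$ is good because $v$ is valid. By Lemma~\ref{lem:gadget}(b), the words clash in the far group $(\gamma+\gamma',r)$.
\end{proof}

\paragraph{Analysis:}
A non-adaptive strategy probes a subset of a fixed $S(y)$. By Claim~\ref{claim:clash}(ii), its value is at most one plus the number of active prefixes of $y$. So its expected value is at most $2$.

The adaptive strategy builds $y$ one letter at a time. Given $y_{<i}$, it probes all words $y_{<i}x$. For a word that is not valid, it simulates the probe with a private coin of bias $1/m$. It then moves to a uniformly random active child, or to a uniformly random child if none is active. All probes lie in $S(y)$, so the strategy is feasible.

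By~\eqref{eq:sizes}, each step finds an active child with probability at least $1-1/e$. By symmetry $y$ is uniform on $\Sigma^m$. Hence the probability that some track of $y$ is not good is at most $BR\,2^{-J^2}\le2^{RJ-J^2}\le0.1$. By Claim~\ref{claim:clash}(i), the expected value is at least $(1-1/e)m-0.1m\ge m/2$.

The gap is therefore at least $m/4\ge k/(40CR)$. This proves the lower bound in Theorem~\ref{thm:main}, given Lemma~\ref{lem:gadget}.

\subsection{Disjoint Sets that Contain Punctured Subspaces}\label{sec:nikodym}

We first construct the sets on which tokens are placed.

\begin{lemma}\label{lem:nikodym}
There are an absolute integer constant $C_0$ and integers $1\le\ell(d)\le d$ and $2\le b(d)\le2^d$ for $d\ge1$, with $\sum_{d\ge1}1/b(d)\le2$, such that the following exist for every $d$:
\begin{itemize}[noitemsep]
\item a family $\calL_d$ of at most $2^{C_0\ell(d)}$ subspaces of $\F_2^d$, each of dimension $\ell(d)$;
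\item a distribution $\mathcal Z_d$ on tuples $(Z_1,\dots,Z_{b(d)})$ of pairwise disjoint subsets of $\F_2^d$ that is invariant under translating all the sets by a common vector.
\end{itemize}
Moreover, for each $a\in[b(d)]$, with probability at least $1-1/b(d)$,
\begin{equation}\label{eq:success}
0\notin Z_a\qquad\text{and}\qquad L\setminus\{0\}\subseteq Z_a\ \text{ for some }L\in\calL_d .
\end{equation}
\end{lemma}

\begin{proof}
Let $d_*$ be a sufficiently large integer constant and let $C_0=\max\{63,d_*\}$.

For $d<d_*$, take $\ell(d)=1$ and $b(d)=2^d$, and let $\calL_d$ consist of all one-dimensional subspaces. Let the sets $Z_a$ be all the singletons, translated by a common uniformly random vector. Then~\eqref{eq:success} fails only if $Z_a=\{0\}$, which has probability $2^{-d}$.

For $d\ge d_*$, take $\ell=\ell(d)=\lfloor\frac12\log_2d\rfloor$ and $b(d)=d^2$. These choices give $\sum_d1/b(d)\le2$. Put $Q=2^\ell\le\sqrt d$ and $r=\lfloor d/\ell\rfloor$. Since $d$ is large, $r/(21Q)\ge d^{1/3}$. Identify $\F_2^d$ with $\F_Q^r\times\F_2^{d-r\ell}$ as a vector space over $\F_2$. For $S\subseteq[r]$ with $|S|=21$, let
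\[
L_S=\{(\alpha\mathbf 1_S,0):\alpha\in\F_Q\}.
\]
These subspaces form $\calL_d$. Their number is at most $d^{21}\le2^{63\ell}$.

For a \emph{center} $z\in\F_Q^r$, let $\Pi(z)=\{x\in\F_2^d:x_i\ne z_i\text{ for all }i\in[r]\}$, where $x_i\in\F_Q$. For a uniform center, a fixed point lies in $\Pi(z)$ with probability $p=(1-1/Q)^r\le d^{-6}$. Put $\nu=\lceil d^{-6}/p\rceil$, so that $d^{-6}\le\nu p\le2d^{-6}$. Independently for each $a\in[d^2]$, let $Y_a$ be the union of $\nu$ sets $\Pi(z)$ with independent uniform centers. Define
\[
Z_a=Y_a\setminus\bigcup_{a'\ne a}Y_{a'} .
\]
These sets are disjoint, and their joint distribution is translation invariant.

If the set of zero coordinates of $z$ is exactly $S$, then $L_S\setminus\{0\}\subseteq\Pi(z)$. A uniform center has exactly $21$ zero coordinates with probability
\[
\binom r{21}\frac p{(Q-1)^{21}}\ \ge\ p\Big(\frac r{21Q}\Big)^{21}\ \ge\ pd^7 .
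\]
So, except with probability $e^{-\nu pd^7}\le e^{-d}$, the set $Y_a$ contains some $L_S\setminus\{0\}$. Given $Y_a$ and one such $S$, the other sets $Y_{a'}$ meet $L_S$ with probability at most $Q\cdot d^2\cdot2d^{-6}$. Finally, $\Pr[0\in Y_a]\le2d^{-6}$. Thus~\eqref{eq:success} fails with probability at most $e^{-d}+2d^{-7/2}+2d^{-6}\le d^{-2}$.
\end{proof}

\subsection{Placing the Tokens}\label{sec:tokens}

\paragraph{Routes:}
Put $d_1=J$ and $d_{i+1}=d_i-\ell(d_i)$, stopping when $d_{n+1}=0$. Write $b_i=b(d_i)$. The $d_i$ are distinct, so $\sum_i1/b_i\le2$. At most $\sqrt J$ of the $d_i$ are at most $\sqrt J$, and all the others have $\ell(d_i)\ge\lfloor\frac14\log_2J\rfloor$. Hence
\begin{equation}\label{eq:short}
n=O(J/\log J)\qquad\text{and so}\qquad n^n=2^{O(J)} .
\end{equation}

For each subspace $W\subseteq\Omega$ of codimension $d$, fix a linear surjection $\varphi_W:\Omega\to\F_2^d$ with kernel $W$. A \emph{route} of length $i$ is a chain $\{0\}=W_0\subset\dots\subset W_i$ in which each $W_j$ equals $\varphi_{W_{j-1}}^{-1}(L)$ for some $L\in\calL_{d_j}$. Thus $W_j$ has codimension $d_{j+1}$, and a route of length $n$ ends in $\Omega$. Since $\sum_j\ell(d_j)=J$, there are at most $P=2^{C_0J}$ routes of each length. Set
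\[
N=32\,n\,2^JP,\qquad G=2N,\qquad K=n^nG^6,\qquad M=KG .
\]
By~\eqref{eq:short}, all four numbers lie between $2^J$ and $2^{O(J)}$.

\paragraph{One run:}
We describe a randomized process, called a \emph{run}, that reads $\omega\in\Omega^M$ one letter per step. Divide the $M$ steps into \emph{epochs} $1,\dots,K$. Each epoch has $G$ steps, which we call its \emph{slots}. Add $n$ dummy epochs at each end, in which every letter is $0$.

For each $e\in\{1-n,\dots,K-1\}$ there is a \emph{cohort} of $N$ tokens, numbered $1,\dots,N$. So there are at most $2K$ cohorts. Every token starts with the route of length $0$. Cohort $e$ performs its $i$-th \emph{stage} in epoch $e+i$, for $i\in[n]$. An epoch proceeds as follows.
\begin{enumerate}
\item For each cohort that performs a stage, say stage $i$, group its remaining tokens by route. Split each group, in order of token number, into \emph{batches} of exactly $b_i$ tokens. Discard the fewer than $b_i$ tokens left over in each group.
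\item Assign all batches of the epoch to distinct slots by a uniformly random injection. This is possible because there are at most $\sum_iN/b_i\le G$ batches.
\item Suppose step $s$ has been assigned a batch at stage $i$ whose route ends in $W$. Draw a fresh tuple $(Z_1,\dots,Z_{b_i})$ from $\mathcal Z_{d_i}$. The $a$-th token of the batch \emph{marks} the letters in $\varphi_W^{-1}(Z_a)$ at step $s$.

Only now read $\omega_s$. If the shifted set $Z_a-\varphi_W(\omega_s)$ satisfies~\eqref{eq:success}, take the first suitable $L$ in a fixed order of $\calL_{d_i}$ and append $\varphi_W^{-1}(L)$ to the route of the $a$-th token. Otherwise discard that token.
\end{enumerate}
A token is \emph{finished} if it survives all $n$ stages. Its \emph{schedule} is the vector in $[G]^n$ of the slots that it used.

We draw all random choices from a seed that is independent of $\omega$. The seed contains a uniform permutation of $[G]$ for each epoch, and a tuple from $\mathcal Z_{d_i}$ for each step and each $i$. The following properties are immediate from the construction.
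\begin{enumerate}[label=(P\arabic*),noitemsep]
\item At step $s$, each letter is marked by at most one token. The marks depend only on the seed and $\omega_{<s}$.
\item A token that marks $\omega_s$ at step $s$ is discarded at that step.
\item If a finished token has route $(W_0,\dots,W_n)$ and performed stage $i$ at step $s$, then at that step it marked every $x$ with $x-\omega_s\in W_i\setminus W_{i-1}$.
\end{enumerate}

\begin{claim}\label{claim:run}
Fix $\omega$. Let $\mathcal E(e,j,\lambda)$ be the event that token $j$ of cohort $e$ finishes with route $\lambda$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item For fixed $(j,\lambda)$, these events are independent over $e$ and have a common probability $q(j,\lambda)$.
\item Given $\mathcal E(e,j,\lambda)$, the schedule of the token is uniform on $[G]^n$.
\item $\sum_{j,\lambda}q(j,\lambda)\ge N/32$.
\end{enumerate}
\end{claim}
\begin{proof}
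Condition on everything that happens before a tuple is drawn, including the slot assignment. By translation invariance, the shifted tuple $(Z_a-\varphi_W(\omega_s))_a$ still has distribution $\mathcal Z_{d_i}$. The batches, discards, and routes of a cohort depend only on the shifted tuples of its own batches. So we may generate the process in two phases. First we draw the shifted tuples, independently and by the same rule for every cohort. Then we draw the slot assignments, independently for every epoch. This proves (i). It also proves (ii), because a token performs its stages in distinct epochs.

Let $N_i$ be the expected number of tokens of a cohort that remain after stage $i$, with $N_0=N$. Forming batches discards at most $2^JP$ tokens, so $N_i\ge(1-1/b_i)N_{i-1}-2^JP$. Since $1-x\ge4^{-x}$ on $[0,1/2]$, we have $\prod_i(1-1/b_i)\ge1/16$. Hence $N_n\ge N/16-n2^JP=N/32$, which is (iii).
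\end{proof}

\subsection{Collecting the Tokens}\label{sec:collect}

Each vector $\rho_t$ will consist of finished tokens that share a route and together visit every step at every stage. No token may be used too often. The next lemma, proved in Appendix~\ref{app:cover}, selects such tokens. A \emph{box} is a set $U=U_1\times\dots\times U_n\subseteq[G]^n$, and its \emph{volume} is $v(U)=|U|/G^n$.

\begin{lemma}\label{lem:cover}
Let $G\ge2$ be a multiple of $n$ and let $\mu>0$. Let $H$ be a finite family of points of $[G]^n$, in which repeated points count as different members. Suppose that every box $U$ with $v(U)\ge n^{-n}/G$ contains between $(1-1/G)\mu v(U)$ and $(1+1/G)\mu v(U)$ members. Then there is a random subfamily $H'\subseteq H$ such that
\begin{itemize}[noitemsep]
\item for all $i\in[n]$ and $g\in[G]$, the subfamily always has a member whose $i$-th coordinate is $g$;
\item each member of $H$ belongs to $H'$ with probability at most $32G/\mu$.
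\end{itemize}
\end{lemma}

We use two standard Chernoff bounds for a sum $Y$ of independent indicators. For $0<\eta\le1$, we have $\Pr[|Y-\E Y|>\eta\E Y]\le2e^{-\eta^2\E Y/3}$. For $\mu\ge\E Y$, we have $\Pr[Y\ge2\mu]\le e^{-\mu/3}$. We also use K\H{o}nig's theorem: a bipartite graph of maximum degree at most $\Delta$ has a proper edge coloring with $\Delta$ colors.

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
Perform $K$ independent runs, each with its own tokens. Let $\Delta=10^4G$. The coordinates are the pairs $(\chi,\kappa)\in[K]\times[\Delta]$, so there are $10^4M$ of them. Choose $C\ge10^4$ with $M\le2^{CJ}$, and pad all vectors with blanks to length $CM$.

In coordinate $(\chi,\kappa)$, let $\sigma(\omega_{<s}x)$ hold the token of run $\chi$ that marks $x$ at step $s$, or a blank if there is none. This is well defined by (P1). We show that each fixed $\omega$ is good with probability at least $1-2^{-J^2}$ over the seeds. By averaging, some choice of seeds then proves the lemma.

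\medskip\noindent\emph{Step 1: the pools are well distributed.}
Call a pair $(j,\lambda)$ \emph{common} if $q(j,\lambda)\ge1/(64P)$. There are at most $NP$ pairs, so Claim~\ref{claim:run}(iii) gives
\begin{equation}\label{eq:common}
\sum_{(j,\lambda)\text{ common}}q(j,\lambda)\ \ge\ N/64\ =\ G/128 .
\end{equation}
For a common pair and a cohort index $e$, the \emph{pool} $H(e,j,\lambda)$ contains token $j$ of cohort $e$ from every run in which that token finishes with route $\lambda$. Each run contributes at most one token to a pool, and each token lies in at most one pool. We require two conditions for every common pair, where $q=q(j,\lambda)$.
\begin{enumerate}[label=(C\arabic*),noitemsep]
\item For every $e$, the schedules in $H(e,j,\lambda)$ satisfy the hypothesis of Lemma~\ref{lem:cover} with $\mu=Kq$.
\item Every run contributes to $H(e,j,\lambda)$ for at most $4Kq$ values of $e$.
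\end{enumerate}

By Claim~\ref{claim:run}(ii) and the independence of the runs, the number of schedules of a pool in a box $U$ is binomial with parameters $K$ and $qv(U)$. If $v(U)\ge n^{-n}/G$, this number violates (C1) with probability at most
\[
2\exp\Big(-\frac{Kqv(U)}{3G^2}\Big)\le2\exp\Big(-\frac{G^3}{192P}\Big)\le2\exp(-G^2).
\]
By Claim~\ref{claim:run}(i), the count in (C2) is binomial with mean at most $2Kq$. It exceeds $4Kq$ with probability at most $\exp(-2Kq/3)\le\exp(-G^2)$. There are at most $2^{nG}$ boxes and $2^{O(J)}$ pools and runs. Since $G\ge64n2^J$, a union bound shows that both conditions hold with probability at least $1-2^{-J^2}$.

Fix seeds for which they hold. It remains to show that $\omega$ is good.

\medskip\noindent\emph{Step 2: choosing tokens.}
Assign each $t\in[M]$ a common pair $(j_t,\lambda_t)$, so that a pair of probability $q$ is assigned to at most $\lceil128Kq\rceil\le129Kq$ indices. This is possible by~\eqref{eq:common}, since $M=KG$. Independently for each $t$ and each $e$, let $t$ \emph{choose} a random subfamily of $H(e,j_t,\lambda_t)$ as in Lemma~\ref{lem:cover}.

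The number of indices that choose a given token is a sum of independent indicators with mean at most
\[
129Kq\cdot\frac{32G}{Kq}=4128\,G\le\Delta/2 .
\]
The number of tokens of a given run that a given $t$ chooses is also a sum of independent indicators, at most one for each cohort. By (C2), its mean is at most
\[
4Kq\cdot\frac{32G}{Kq}=128\,G\le\Delta/2 .
\]
There are $2^{O(J)}$ such sums, and each exceeds $\Delta\ge2^J$ with probability at most $\exp(-\Delta/6)$. So we can fix choices for which none of them exceeds $\Delta$.

\medskip\noindent\emph{Step 3: the label vectors.}
For each run $\chi$, form the bipartite graph that joins every $t\in[M]$ to the tokens of run $\chi$ that it chose. By Step 2 and K\H{o}nig's theorem, this graph has a proper edge coloring with colors in $[\Delta]$. In coordinate $(\chi,\kappa)$, let $\rho_t(\omega)$ hold the token joined to $t$ by an edge of color $\kappa$, or a blank if there is none.

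We check (a). By (P2), a token in $\sigma(\omega_{\le s})$ is discarded at step $s$. So it appears in no $\sigma(\omega_{\le s'})$ with $s'>s$. It is not finished, so it appears in no $\rho_t(\omega)$. Two vectors $\rho_t(\omega)$ and $\rho_{t'}(\omega)$ do not clash, because the edges at a token have distinct colors.

We check (b). Let step $s$ be slot $g$ of epoch $e$, let $x\ne\omega_s$, and write $\lambda_t=(W_0,\dots,W_n)$. As $W_0=\{0\}$ and $W_n=\Omega$, there is an $i\in[n]$ with $x-\omega_s\in W_i\setminus W_{i-1}$. From the pool $H(e-i,j_t,\lambda_t)$, the index $t$ chose a token whose schedule has $i$-th coordinate $g$. This token performed stage $i$ at step $s$, so it marked $x$ by (P3). If it belongs to run $\chi$, then $\sigma(\omega_{<s}x)$ holds it in every coordinate $(\chi,\kappa)$, and $\rho_t(\omega)$ holds it in one of them. Hence the two vectors clash.
\end{proof}

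\appendix

\section{Proof of the Covering Lemma}\label{app:cover}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Start with $U_1=\dots=U_n=[G]$. In the first phase, while the common size $u$ of these sets exceeds $G/n$, pick a uniformly random member of $H$ in $U_1\times\dots\times U_n$. Add it to $H'$, and delete its $i$-th coordinate from $U_i$ for every $i$. In the second phase, for every $i$ and every remaining $g\in U_i$, add a uniformly random member of $H$ whose $i$-th coordinate is $g$.

The hypothesis applies to all boxes whose sides have size at least $G/n$, and to all boxes that fix just one coordinate. So the process is well defined, and $H'$ has the covering property.

Fix a member $y$ and a set $I\subseteq[n]$. Suppose that $y_i\in U_i$ for all $i\in I$ when the common size is $u>G/n$. This remains true after the next pick exactly when the pick lies in the box obtained by deleting $y_i$ from $U_i$ for each $i\in I$. That has probability at most
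\[
\frac{G+1}{G-1}\Big(\frac{u-1}u\Big)^{|I|}.
\]
The first phase makes at most $G-1$ picks, and $\big(\frac{G+1}{G-1}\big)^{G-1}\le e^2<8$. Multiplying these bounds gives, for $G/n\le u\le G$,
\begin{equation}\label{eq:survive}
\Pr\big[y_i\in U_i\text{ for all }i\in I\text{ when the common size is }u\big]\le8(u/G)^{|I|}.
\end{equation}

At size $u$ the current box contains at least $\frac12\mu(u/G)^n$ members. By~\eqref{eq:survive} with $I=[n]$, the member $y$ is picked at this size with probability at most $16/\mu$. So the first phase picks it with probability at most $16G/\mu$.

By~\eqref{eq:survive} with $I=\{i\}$, the value $y_i$ remains in $U_i$ after the first phase with probability at most $8/n$. In that case $y$ is picked for the pair $(i,y_i)$ with probability at most $2G/\mu$. Summing over $i$, the second phase picks $y$ with probability at most $16G/\mu$. The total is at most $32G/\mu$.
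\end{proof}

\end{document}
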